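# Precision Matrix Estimation in Gaussian Graphical Models with Large Entries or a Known Graph: Efficiency in Every Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a $d$-variate Gaussian graphical model with degrees below $s$ and precision eigenvalues in a known interval $[1/\kappa,1]$. Suppose that the graph is given, or that all edge weights exceed $C\sqrt{\kappa\log d/n}$ in magnitude. For $n\ge C\kappa s\log d\log(2\kappa)$, we construct a polynomial time estimator whose rescaled error is coupled to the Cramér–Rao Gaussian of the graph. Outside an event of probability $O(1/d)$, the coupling has relative error $O(\sqrt{\kappa s\log d/n})$ in every seminorm simultaneously, even when the parameters far outnumber the observations. A local minimax lower bound matches the leading constant. We also show that, for a known graph and $\kappa s\le d$, the worst-case sample complexity of approximation in the Loewner order is $\kappa s$, up to a factor $\log d$. Finally, for a known graph, the minimum variance unbiased estimator is efficient in every seminorm with no eigenvalue assumption, once $n$ is large compared with $\log^2d$ times an intrinsic effective degree.

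## 1 INTRODUCTION

In a Gaussian graphical model, we observe $n$ independent vectors from $N_d(0,\Sigma)$, and the precision matrix $\Theta=\Sigma^{-1}$ vanishes off the diagonal and the edges of a graph $G$. Many estimators exploit this sparsity, including neighborhood selection [18] and CLIME [3]. For well-conditioned matrices with bounded $\ell_1$ norm and $s$ nonzero entries per row, the minimax spectral norm rate in the sparse regime is $s\sqrt{\log d/n}$ [4].

Wang, Ren and Gu [28] observed that this rate is pessimistic when the nonzero entries are large. Their nonconvex node-wise estimator then agrees with node-wise least squares on the true graph, and they give the rate $s/\sqrt n+\sqrt{\log d/n}$. This raises the question of how much large entries can give. The oracle property of Fan and Li [10] suggests the strongest possible answer: the error should behave like a Gaussian whose covariance is the inverse Fisher information of the true model. But the true model here has at least $d$ parameters, so classical efficiency theory does not apply when $d\gg n$.

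In this paper, we prove that this answer is correct for the whole matrix and in every norm. Let $Z$ be the Gaussian just described, and let the spectrum of $\Theta$ lie in $[1/\kappa,1]$. If the graph is known or the entries are large, and $n\ge C\kappa s\log d\log(2\kappa)$, our estimator satisfies

$$\sqrt n(\widehat\Theta-\Theta)=Z+\text{remainder}.$$

On one event of high probability, the expected size of the remainder in any seminorm is at most $C\sqrt{\kappa s\log d/n}$ times that of $Z$. For bounded $\kappa$ and a nonempty graph, the large entry condition itself implies the sample size condition. No bound on $\|\Theta\|_1$ and no condition $n\gtrsim s^2$ is needed.

Three further results concern a known graph. The first removes the eigenvalue assumption, using an estimator for which we claim no fast algorithm. The second shows that the leading constant is locally minimax in each seminorm. The third shows that, when $\kappa s\le d$, order $\kappa s$ observations can be necessary even for consistency in relative spectral error.

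The main idea is that a score matching step on fresh data preserves unbiasedness and applies an independent Euclidean contraction to the previous error. Such a contraction shrinks the error, measured against a Gaussian, in all seminorms at once.

Section 2 gives notation and background, and Section 3 describes the estimator. Section 4 states the results and compares them with earlier work. Section 5 concludes. The proofs are in the appendices.

## 2 NOTATION AND BACKGROUND

### 2.1 Notation

Throughout, $d\ge2$, and $C,c>0$ are absolute constants that may change between occurrences. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The data matrix is $X$, and $\widehat\Sigma$ is the sample covariance of the sample or batch under discussion.

Let $S_j$ consist of $j$ and its neighbors in $G$, and let $s=\max_j|S_j|$. Let $\mathcal L$ be the space of symmetric matrices supported on the diagonal and the edges of $G$. Its dimension is $m\le d^2$, and $\Pi$ is the orthogonal projection of $\mathbb R^{d\times d}$ onto it. We always have $\Theta\in\mathcal L$. When $G$ is not given, it is the support graph of $\Theta$.

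The relative spectral norm is $\|A\|_{\rm rel}=\|\Sigma^{1/2}A\Sigma^{1/2}\|$. For symmetric $H$, the bound $\|H-\Theta\|_{\rm rel}\le\varepsilon$ means $(1-\varepsilon)\Theta\preceq H\preceq(1+\varepsilon)\Theta$.

### 2.2 The Cramér–Rao Gaussian and the Effective Degree

The Fisher information of one observation is the form $\frac12|\Sigma^{1/2}A\Sigma^{1/2}|^2$ on $\mathcal L$. The *Cramér–Rao Gaussian* $Z$ is the random element of $\mathcal L$ with density proportional to $\exp(-\frac14|\Sigma^{1/2}A\Sigma^{1/2}|^2)$. We define the *effective degree* by

$$D=\tfrac12\big\|\mathbb E(\Sigma^{1/2}Z\Sigma^{1/2})^2\big\|.$$

**Proposition 2.1.** If $\Theta$ has condition number at most $\kappa$, then $(s+1)/2\le D\le\min(\kappa s,d)$.

The effective degree can be much smaller than $\kappa s$. For disjoint cliques of size $s$, it equals $(s+1)/2$ whatever the condition number.

### 2.3 The Nonconvex Penalty

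We use the MCP penalty [30] in the form $\lambda|x|+h_\lambda(x)$, where $h_\lambda(0)=0$ and $h_\lambda'(x)=-\operatorname{sign}(x)\min(|x|/64,\lambda)$.

## 3 NEIGHBORHOOD SELECTION WITH UNBIASED REFINEMENT

### 3.1 Properties of Gaussian Graphical Models

Column $j$ of $\Theta$ equals $(\Sigma_{S_jS_j})^{-1}e_j$, padded with zeros. Given $b\ge s+2$ observations, define a matrix $F$ column by column, and symmetrize it:

$$F_{S_j,j}=(b-|S_j|-1)(X_{S_j}^\top X_{S_j})^{-1}e_j,\qquad F_{S_j^c,j}=0,\qquad H_0=\Pi F.\tag{3.1}$$

Here $X_{S_j}$ contains the columns indexed by $S_j$. The columns of $F$ are rescaled versions of the node-wise oracle columns in [28]. By the formula for the inverse Wishart mean, $H_0$ is unbiased.

We improve $H_0$ using the identity $\mathbb E(\widehat\Sigma\Theta-I)=0$. This identity is linear in $\Theta$ and underlies score matching [11, 13].

### 3.2 The Proposed Estimator

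When $n'$ observations are *split into $k$ batches*, batch $t$ receives

$$\Big\lfloor\frac{n'}3\Big(\frac1k+\frac1{(k-t+1)^2}\Big)\Big\rfloor\tag{3.2}$$

of them. We use two routines.

**Pilot.** Set $H=H_0$ using half of the available observations. Split the rest into $\lceil\log_2(2\kappa s)\rceil$ batches. For each batch in turn, let $\widehat\Sigma,\widehat\Sigma'$ come from its two halves, and replace $H$ by $H-B$, where $B\in\mathcal L$ solves

$$\Pi(\widehat\Sigma'B)=\Pi(\widehat\Sigma H-I).\tag{3.3}$$

**Scoring step.** Given $\Psi\succ0$ and a fresh batch, replace $H$ by $H^+=H-B$, where $B\in\mathcal L$ solves

$$\Pi(\Psi B\Psi)=\Pi\big((\widehat\Sigma H-I)\Psi\big).\tag{3.4}$$

The estimator is as follows. Step 1 is skipped if $G$ is given.

1. **Selection.** Let $\lambda=C_0\sqrt{\kappa\log d/n}$, with $C_0$ a large absolute constant. For each $j$, use all the data to form
$$\ell(\theta)=\tfrac12\theta^\top\widehat\Sigma\theta-\theta_j+\sum_{i\ne j}h_\lambda(\theta_i).$$
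In the ball $\|\theta\|_1\le1/\lambda$, find a point $\theta$ such that, for all $\theta'$ in the ball,
$$\langle\nabla\ell(\theta),\theta-\theta'\rangle+\lambda\|\theta_{-j}\|_1-\lambda\|\theta'_{-j}\|_1\le\lambda^2/128.\tag{3.5}$$
Join $j$ to each $i\ne j$ with $|\theta_i|>\lambda$.

2. **Refinement.** Divide the data into three nearly equal folds, indexed cyclically. For each $i$, let $\Psi_i$ be the inverse of the pilot from fold $i+1$. Compute another pilot from half of fold $i+2$, and split the other half into $\lceil\log_2(2\kappa)\rceil$ batches. Starting from this second pilot, take a scoring step with $\Psi_i$ on each batch, and then one on the whole of fold $i$.

3. **Averaging.** Let $\widehat\Theta$ be the average of the three results, with result $i$ weighted by the size of fold $i$.

If an operation is undefined, output $I$. Condition (3.5) asks only for approximate stationarity, which proximal gradient descent reaches in polynomial time [19]. The other operations are linear algebra in dimension at most $d^2$.

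## 4 THEORETICAL RESULTS

### 4.1 Assumptions

The first assumption fixes the scale and bounds the condition number. The bound may grow with $n$ and $d$.

**Assumption 4.1.** We have $\kappa^{-1}I\preceq\Theta\preceq I$ for a known $\kappa\ge1$.

The second is the large entry condition of [28], with its dependence on $\kappa$ made explicit. It is used only to find the graph.

**Assumption 4.2.** Every edge satisfies $|\Theta_{ij}|\ge a\sqrt{\kappa\log d/n}$, where $a$ is at least a sufficiently large absolute constant.

Put $\delta=\sqrt{\kappa s\log d/n}$. The columns of $\Theta$ have length at most one under Assumption 4.1. Hence, if $G$ has an edge, the two assumptions imply

$$\delta\le\sqrt2/a.\tag{4.1}$$

### 4.2 Main Theory

The copies of $Z$ below are defined on an extension of the probability space.

**Theorem 4.3 (Efficiency in Every Norm).** Suppose that Assumption 4.1 holds and $n\ge C\kappa s\log d\log(2\kappa)$. Suppose also that $G$ is given or Assumption 4.2 holds. There are a copy of $Z$ and an event $\mathcal E$ of probability at least $1-C/d$ such that the procedure uses the graph $G$ on $\mathcal E$ and, for every seminorm $\phi$,

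$$\mathbb E\Big[\phi\big(\sqrt n(\widehat\Theta-\Theta)-Z\big)1_{\mathcal E}\Big]\le C\delta\,\mathbb E\phi(Z).\tag{4.2}$$

In particular, $\mathbb E[\phi(\widehat\Theta-\Theta)1_{\mathcal E}]\le(1+C\delta)\,\mathbb E\phi(Z)/\sqrt n$.

The estimator, the event and the coupling do not depend on $\phi$. By (4.1), for bounded $\kappa$ and large $a$, large entries alone give efficiency up to a factor $1+O(1/a)$.

For example, take the spectral norm. Since $\Sigma\succeq I$, the covariance of $Z$ is at most twice that of the standard Gaussian on $(\mathcal L,|\cdot|)$. The latter matrix has independent entries up to symmetry, and expected norm $O(\sqrt{s+\log d})$ [1]. Thus, under the conditions of the theorem,

$$\mathbb E\big[\|\widehat\Theta-\Theta\|1_{\mathcal E}\big]\le C\sqrt{(s+\log d)/n}.\tag{4.3}$$

Taking $\phi=|\langle B,\cdot\rangle|$ shows that every linear functional of $\widehat\Theta$, however dense, is asymptotically normal with the Cramér–Rao variance as $\delta\to0$ and $d\to\infty$.

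Next, we remove the eigenvalue assumption. For a given graph, $\Pi\widehat\Sigma$ is complete and sufficient. Computing (3.1) from all the data, we obtain the minimum variance unbiased estimator $\widetilde\Theta_n=\mathbb E[H_0\mid\Pi\widehat\Sigma]$.

**Theorem 4.4 (Arbitrary Conditioning).** Let $G$ be given and let $\Theta\in\mathcal L$ be positive definite. If $n\ge CD\log^2d$, there is a copy of $Z$ such that, for every seminorm $\phi$,

$$\mathbb E\phi\big(\sqrt n(\widetilde\Theta_n-\Theta)-Z\big)\le C\sqrt{\frac{D\log d}n}\;\mathbb E\phi(Z).$$

The following result shows that $\mathbb E\phi(Z)$ is the right benchmark. Let $\mathcal B_r$ be the set of $\Theta'\in\mathcal L$ such that

$$\|\Theta'-\Theta\|_{\rm rel}\le r,\qquad|\Theta'_{ij}-\Theta_{ij}|\le r^{-1}\sqrt{\Theta_{ii}\Theta_{jj}\log d/n}\quad\text{for all }i,j.$$

**Theorem 4.5 (Local Minimax Bound).** Let $\Theta\in\mathcal L$ be positive definite and let $(D\log d/n)^{1/4}\le r\le c$. Let $T$ be any estimator, possibly depending on $G$ and $\Theta$. For every seminorm $\phi$ and all events $\mathcal E_{\Theta'}$ with $\mathbb P_{\Theta'}(\mathcal E_{\Theta'})\ge1-\alpha$,

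$$\sup_{\Theta'\in\mathcal B_r}\mathbb E_{\Theta'}\big[\phi(T-\Theta')1_{\mathcal E_{\Theta'}}\big]\ge(1-Cr-C\sqrt\alpha)\,\frac{\mathbb E\phi(Z)}{\sqrt n}.$$

Across $\mathcal B_r$, the Fisher information changes by a factor $1+O(r)$, and hence so do $D$ and $\mathbb E\phi(Z)$. The upper and lower bounds therefore have the same leading constant. In the setting of (4.1), we may take $r=2a^{-1/2}$. Edge weights then change by at most a fraction $a^{-1/2}$, so the lower bound uses only matrices with large entries.

Finally, the product $\kappa s$ is the worst-case cost of relative accuracy.

**Theorem 4.6 (Loewner Approximation).**

1. Suppose that Assumption 4.1 holds, $G$ is given, and $n\ge C\kappa s\log d$. Then the pilot satisfies $\|H-\Theta\|_{\rm rel}\le C\delta$ with probability at least $1-d^{-2}$.
2. If $s\ge4$, $\kappa\ge12$ and $\kappa s\le d$, there is a graph with degrees below $s$ such that every estimator $T$, even one that knows the graph, satisfies
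$$\sup_\Theta\mathbb P_\Theta\Big(\|T-\Theta\|_{\rm rel}\ge c\min\big\{1,\sqrt{\kappa s/n}\big\}\Big)\ge\tfrac12.$$
The supremum is over $\Theta\in\mathcal L$ satisfying Assumption 4.1.

Deducing a relative bound directly from (4.3) would cost $\kappa^2s$ observations. Theorem 4.6 shows that the correct dependence on $\kappa$ is linear.

### 4.3 Comparisons with Existing Estimators

First, consider the estimators that use large entries. Bound (4.3) replaces the term $s/\sqrt n$ of [28] by $\sqrt{s/n}$ and removes the bound on $\|\Theta\|_1$. Sun, Tan, Liu and Zhang [25] obtain the rate $\|M\|/\sqrt n+\sqrt{\log d/n}$, where $M$ is the 0–1 support matrix. Their sample size must exceed $(\#\text{edges}+s^2)\log d$ in order. Neither result gives a leading constant or a Gaussian approximation.

Agreement with the usual oracle estimators would not give (4.2). Take the empty graph and $\Theta=I$. Both the oracle of [28] and the known-graph maximum likelihood estimator estimate $\operatorname{tr}\Theta$ with bias $2d/(n-2)$, while the efficient standard deviation is $\sqrt{2d/n}$. Both therefore fail (4.2) when $d\gg n$ and $\delta$ is small.

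Second, consider results on efficiency. Ren, Sun, Zhang and Zhou [23] prove normality of single entries for $s=o(\sqrt n/\log d)$, with the variance of the unrestricted model. They need no magnitude assumption. The general theories of Portnoy [21] and Koltchinskii [14] concern models with fewer parameters than observations. Wiesel, Eldar and Hero [29] compute $\widetilde\Theta_n$ for decomposable graphs. Sample sizes nearly linear in $s$ are known for masked covariance estimation [15], where the estimator is linear in $\widehat\Sigma$. We know of no earlier counterpart of Theorems 4.3, 4.4 or 4.6 for general graphs.

Finally, several ingredients are borrowed. The selection step combines the loss of Liu and Luo [16] with the argument of Loh and Wainwright [17]. One-step estimation with sample splitting is classical [24]. The coupling uses a martingale embedding, as in [9], and a Gaussian completion argument, as in [8]. Theorem 4.5 is a finite-sample form of the Hájek–Le Cam bound [12] for this model.

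## 5 CONCLUSIONS

With a known graph or large entries, and a known spectral interval, a polynomial time estimator is efficient in every norm once $n$ is large compared with $\kappa s\log d\log(2\kappa)$. For known graphs with $\kappa s\le d$, order $\kappa s$ observations are needed in the worst case just to approximate $\Theta$ in the Loewner order. We leave open the logarithmic factors, and whether the guarantee of Theorem 4.4 can be attained in polynomial time.

## References

[1] A. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.*, 2016.

[2] L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.

[3] T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *JASA*, 2011.

[4] T. Cai, W. Liu and H. Zhou. Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. *Ann. Statist.*, 2016.

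[5] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 2001.

[6] Z. Chen and J. Dongarra. Condition numbers of Gaussian random matrices. *SIAM J. Matrix Anal. Appl.*, 2005.

[7] S. Chewi and A.-A. Pooladian. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. arXiv:2203.04954.

[8] R. Eldan and J. Lehec. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014.

[9] R. Eldan, D. Mikulincer and A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.*, 2020.

[10] J. Fan and R. Li. Variable selection via nonconcave penalized likelihood and its oracle properties. *JASA*, 2001.

[11] P. Forbes and S. Lauritzen. Linear estimating equations for exponential families with application to Gaussian linear concentration models. arXiv:1311.0662.

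[12] J. Hájek. Local asymptotic minimax and admissibility in estimation. *Sixth Berkeley Symposium*, 1972.

[13] A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.

[14] V. Koltchinskii. Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. arXiv:2011.03789.

[15] E. Levina and R. Vershynin. Partial estimation of covariance matrices. arXiv:1008.1716.

[16] W. Liu and X. Luo. Fast and adaptive sparse precision matrix estimation in high dimensions. arXiv:1203.3896.

[17] P.-L. Loh and M. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.*, 2017.

[18] N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the lasso. *Ann. Statist.*, 2006.

[19] Y. Nesterov. Gradient methods for minimizing composite functions. *Math. Program.*, 2013.

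[20] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[21] S. Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.*, 1988.

[22] G. Raskutti, M. Wainwright and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *JMLR*, 2010.

[23] Z. Ren, T. Sun, C.-H. Zhang and H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.*, 2015.

[24] A. Schick. On asymptotically efficient estimation in semiparametric models. *Ann. Statist.*, 1986.

[25] Q. Sun, K. M. Tan, H. Liu and T. Zhang. Graphical nonconvex optimization for optimal estimation in Gaussian graphical models. arXiv:1706.01158.

[26] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

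[27] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.

[28] L. Wang, X. Ren and Q. Gu. Precision matrix estimation in high dimensional Gaussian graphical models with faster rates. *AISTATS*, 2016.

[29] A. Wiesel, Y. Eldar and A. Hero. Covariance estimation in decomposable Gaussian graphical models. arXiv:0903.1283.

[30] C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.*, 2010.

## A AUXILIARY LEMMAS

### A.1 Measuring a Random Vector in All Seminorms

Let $\mathcal V$ be a Euclidean space with standard Gaussian $g$. For a random $U\in\mathcal V$ and $p\ge1$, let $[U]_p$ be the least number such that

$$\|\phi(U)\|_{L^p}\le[U]_p\,\|\phi(g)\|_{L^p}\quad\text{for all seminorms }\phi.$$

Write $[U]=[U]_1$. This gauge is subadditive, and conditional expectation does not increase it.

We repeatedly use *Gaussian comparison*: increasing the covariance of a centered Gaussian does not decrease the expectation of a convex function. This follows by adding an independent Gaussian and applying Jensen's inequality.

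**Lemma A.1.**

(a) For $x\in\mathcal V$, $\phi(x)\le2|x|\,\mathbb E\phi(g)$. Hence $[U]\le2\mathbb E|U|$.

(b) If a random linear operator $L$ is independent of $U$, then $[LU]_p\le\big\|\|L\|\big\|_{L^p}[U]_p$.

(c) If $W$ is standard Gaussian and $f$ is locally Lipschitz and integrable, then $[f(W)-\mathbb Ef(W)]_p\le\frac\pi2\big\|\|\nabla f(W)\|\big\|_{L^p}$.

*Proof.* For (a), choose $y$ with $|\langle y,\cdot\rangle|\le\phi$ and $\langle y,x\rangle=\phi(x)$. Then $\mathbb E\phi(g)\ge\sqrt{2/\pi}\,|y|$.

For (b), condition on $L$, apply the definition to $\phi\circ L$, and use Gaussian comparison.

For (c), the Maurey–Pisier inequality [20] states that $\mathbb E\Phi(f(W)-\mathbb Ef(W))\le\mathbb E\Phi(\frac\pi2\nabla f(W)W')$ for convex $\Phi$, where $W'$ is an independent copy of $W$. Take $\Phi=\phi^p$ and use Gaussian comparison given $W$. ∎

We also use the bound [26], for symmetric $d\times d$ matrices $B_k$ and independent standard normals $g_k$,

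$$\mathbb P\Big(\Big\|\sum_kg_kB_k\Big\|>t\Big)\le2d\exp\Big(-\frac{t^2}{2\|\sum_kB_k^2\|}\Big).\tag{A.1}$$

### A.2 Proof of Proposition 2.1

Rescale so that $I\preceq\Sigma\preceq\kappa I$. Define $|A|_\circ=|\Sigma^{1/2}A|$ and $|A|_*=|\Sigma^{1/2}A\Sigma^{1/2}|$. Then

$$|A|_\circ\le|A|_*\le\sqrt\kappa\,|A|_\circ.\tag{A.2}$$

Let $(A_k)$ be an orthonormal basis of $(\mathcal L,|\cdot|_\circ)$. The sum $\sum_k|\Sigma^{1/2}A_kv|^2$ is the squared Hilbert–Schmidt norm of $A\mapsto\Sigma^{1/2}Av$. Enlarge the domain to all matrices whose column $j$ is supported on $S_j$. This space has an orthonormal basis of matrices with one nonzero column, so the sum is at most $\sum_j|S_j|v_j^2\le s|v|^2$. Consequently,

$$\sum_k(\Sigma^{1/2}A_k\Sigma^{1/2})^2\preceq\kappa sI.\tag{A.3}$$

Passing to the larger norm $|\cdot|_*$ on the domain cannot increase a Hilbert–Schmidt norm. Hence $D\le\kappa s$.

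Next, $D$ is the maximum over unit $u$ of the squared Hilbert–Schmidt norm of $B\mapsto Bu$ on $\Sigma^{1/2}\mathcal L\Sigma^{1/2}$. Enlarging the domain to all matrices gives $D\le d$. For the lower bound, take $u$ proportional to $\Sigma^{1/2}e_j$ and restrict to the matrices $uv^\top+vu^\top$ with $v\in\Sigma^{1/2}\mathbb R^{S_j}$. These contribute $1+(|S_j|-1)/2$. ∎

### A.3 Concentration of a Gram Operator

**Lemma A.2.** Let $\mathcal V$ have dimension $m\le d^2$ and orthonormal basis $(A_k)$. Let $\Lambda:\mathcal V\to\mathbb R^{d\times d}$ be a linear contraction with $\sum_k(\Lambda A_k)^\top\Lambda A_k\preceq D'I$, where $D'\ge1$. For a standard Gaussian $W\in\mathbb R^{b\times d}$, define a self-adjoint $\Gamma_b$ by $\langle A,\Gamma_bA\rangle=|W\Lambda A|^2/b$. Then

$$\mathbb E\Gamma_1^k\preceq k!(4D')^{k-1}\mathrm{Id},\qquad\mathbb P(\|\Gamma_b-\mathbb E\Gamma_b\|>t)\le2m\,e^{-cb\min(t,t^2)/D'}.$$

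In particular, $\big\|\|\Gamma_b-\mathbb E\Gamma_b\|\big\|_{L^p}\le C(x+x^2)$ with $x=\sqrt{D'(p+\log d)/b}$.

*Proof.* For a standard Gaussian $z\in\mathbb R^d$, define $M(z)A=(\Lambda A)^\top z$ and write $M(z)=\sum_iz_iM_i$. Then $\Gamma_1=M^*M$, $\sum_iM_i^*M_i\preceq\mathrm{Id}$ and $\sum_iM_iM_i^*\preceq D'I$.

In Gaussian $L^2$, multiplication by $z_i$ equals $\partial_i+\partial_i^*$. For a vector-valued polynomial $f$ of degree at most $j$, the Hermite expansion gives

$$\Big\|\sum_iM_i\partial_if\Big\|_{L^2}^2\le D'\sum_i\|\partial_if\|_{L^2}^2\le D'j\|f\|_{L^2}^2.$$

The same holds with $M_i^*$. Taking adjoints bounds the terms with $\partial_i^*$, with $j+1$ in place of $j$. So multiplication by $M$ or $M^*$ has norm at most $2\sqrt{(j+1)D'}$ on polynomials of degree at most $j$.

Now $\langle v,\Gamma_1^kv\rangle$ is the squared length of an alternating product of $k$ such factors applied to $v$. The first factor satisfies $\mathbb E|Mv|^2\le|v|^2$. Multiplying the bounds for $j=1,\dots,k-1$ proves the moment bound.

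It follows that $\log\mathbb Ee^{\theta\Gamma_1}\preceq\theta\,\mathbb E\Gamma_1+8D'\theta^2\mathrm{Id}$ for $|\theta|\le1/(8D')$. The matrix Laplace transform bound [26, Theorem 3.6] bounds each one-sided tail by $m\exp(-b|\theta|t+8bD'\theta^2)$. Optimize over $\theta$, and integrate the tail for the last claim. ∎

### A.4 The Scoring Step and the Gaussian Coupling

In *whitened coordinates*, we replace $X$ by $W=X\Theta^{1/2}$, each $A\in\mathcal L$ by $\Sigma^{1/2}A\Sigma^{1/2}$, and $\Psi$ by $\Theta^{1/2}\Psi\Theta^{1/2}$. Equation (3.4) says that

$$\operatorname{tr}(A\Psi B\Psi)=\operatorname{tr}\big(A(\widehat\Sigma H-I)\Psi\big)\quad\text{for all }A\in\mathcal L,$$

and this is invariant under the change.

In these coordinates $\Theta=I$, the model space is $\mathcal V=\Sigma^{1/2}\mathcal L\Sigma^{1/2}$ with the Frobenius norm, and $\Pi$ denotes projection onto $\mathcal V$. The Cramér–Rao Gaussian is distributed as $\sqrt2g$. Lemma A.2 applies with $\Lambda$ the inclusion, $D'=D$ and $\mathbb E\Gamma_b=\mathrm{Id}$. For a batch of size $b$, put

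$$\xi=\Pi(\widehat\Sigma-I),\qquad\delta_b=\sqrt{D\log d/b}.$$

**Lemma A.3.** In whitened coordinates, let $\Psi$ be fixed with $\|\Psi-I\|\le\varepsilon\le1/4$. Let $H\in\mathcal V$ be independent of a batch with $\delta_b\le1$. Then $[\xi]\le Cb^{-1/2}$ and

$$[H^+-I+\xi]\le C(\varepsilon+\delta_b)[H-I]+C\varepsilon b^{-1/2}.$$

*Proof.* Fix a symmetric $J$ and a unit $A\in\mathcal V$. The gradient of $\langle A,\widehat\Sigma J\rangle$ with respect to $W$ is $W(AJ+JA)/b$. We have $|WAJ|\le\|J\|\sqrt{b\|\Gamma_b\|}$. Gaussian comparison gives

$$\mathbb E\sup_A|WJA|\le\|J\|\,\mathbb E\sup_A|WA|\le C\|J\|\sqrt b.$$

Lemma A.1(c) now yields

$$[\Pi((\widehat\Sigma-I)J)]\le C\|J\|b^{-1/2}.\tag{A.4}$$

The choice $J=I$ bounds $[\xi]$.

Next take $J=\Psi-I$, and let $\mathcal IA=\Pi(\Psi A\Psi)$ on $\mathcal V$. Then $\|\mathcal I^{-1}-\mathrm{Id}\|\le C\varepsilon$, and (3.4) gives

$$H^+-I+\xi=L(H-I)+(\mathrm{Id}-\mathcal I^{-1})\xi-\mathcal I^{-1}\Pi((\widehat\Sigma-I)J),$$

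where $LA=A-\mathcal I^{-1}\big(\Gamma_bA+\Pi(\widehat\Sigma AJ)\big)$. For $A,A'\in\mathcal V$,

$$|\langle A',\widehat\Sigma AJ\rangle|=|\langle WA',WAJ\rangle|/b\le\varepsilon\|\Gamma_b\||A'||A|.$$

Hence $\mathbb E\|L\|\le C(\varepsilon+\delta_b)$. Apply Lemma A.1(b) and (A.4). ∎

**Lemma A.4.** For a sample of size $n\ge4D\log d$, there is a standard Gaussian $g\in\mathcal V$ with $[\sqrt{n/2}\,\xi-g]\le C\delta_n$.

*Proof.* Using an independent Brownian bridge, write $W=W_1$ for a standard matrix Brownian motion $(W_t)$. Define $M_tA=W_tA$. Itô's formula gives $\xi=\frac2n\int_0^1M_t^*\,dW_t$.

We have $M_t^*M_t=nt\,\Gamma^{(t)}$, where $\Gamma^{(t)}$ has the law of $\Gamma_n$. This operator is almost surely invertible because $n\ge s$. Write $M_t=O_t(M_t^*M_t)^{1/2}$ with $O_t$ an isometry. By Lévy's characterization, $\beta_t=\int_0^tO_u^*\,dW_u$ is a standard Brownian motion in $\mathcal V$. Thus $g=\int_0^1\sqrt{2t}\,d\beta_t$ is standard Gaussian, and

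$$\sqrt{n/2}\,\xi-g=\int_0^1\sqrt{2t}\,L_t\,d\beta_t,\qquad L_t=(\Gamma^{(t)})^{1/2}-\mathrm{Id}.$$

Let $p=2+2\log d$ and $\rho=e\big\|\|L_t\|\big\|_{L^p}$, which does not depend on $t$. Since $\|L_t\|\le\|\Gamma^{(t)}-\mathrm{Id}\|$, Lemma A.2 gives $\rho\le C\delta_n$. Split $L_t=L_t'+L_t''$, where $L_t'=L_t1\{\|L_t\|\le\rho\}$.

To the integral of $L_t'$, add $\int_0^1\sqrt{2t}\,(\rho^2\mathrm{Id}-L_t'^2)^{1/2}d\beta_t'$, where $\beta'$ is an independent Brownian motion. The sum has deterministic quadratic variation, so it is $N(0,\rho^2\mathrm{Id})$. The added term has conditional mean zero given $(W_t)$. Therefore the integral of $L_t'$ has gauge at most $\rho$.

The integral of $L_t''$ has second moment at most $m\,\mathbb E\|L_1''\|^2\le m\rho^2e^{-p}\le\rho^2$. By Lemma A.1(a), its gauge is at most $2\rho$. ∎

## B PROOF OF THEOREM 4.3

### B.1 The Pilot

**Lemma B.1.** Suppose that Assumption 4.1 holds, and compute the pilot $H$ on $G$ from $n\ge C\kappa s\log d$ observations. In the space $(\mathcal L,|\cdot|_\circ)$, we have $[H-\Theta]_p\le C/\sqrt n$ for $1\le p\le2\log d$. Moreover, $\mathbb P(\|H-\Theta\|_{\rm rel}>C\delta)\le d^{-2}$.

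*Proof.* We use the original coordinates. For a batch of size $b$, consider the eigenvalues of all the matrices $\Sigma_{S_jS_j}^{-1/2}\widehat\Sigma_{S_jS_j}\Sigma_{S_jS_j}^{-1/2}$. Let $\mu$ be the smallest of them, and let $\eta$ be their largest distance from one.

The singular values of a $b\times k$ Gaussian matrix with $k\le s$ lie within $\sqrt s+t$ of $\sqrt b$, except with probability $2e^{-t^2/2}$ [27]. The small-ball bound of [6] gives $\mathbb P(\mu\le t)\le d(Ct)^{b/4}$ for $b\ge2s$. Hence, for $b\ge C(s+\log d)$,

$$\|\eta\|_{L^{2p}}\le C\sqrt{(s+\log d)/b},\qquad\|\mu^{-1}\|_{L^{2p}}\le C.\tag{B.1}$$

*The starting point.* Let $A_j,F_j$ denote columns. Differentiating (3.1) and using $\Sigma\succeq I$ gives

$$|\nabla_X\langle A_j,F_j\rangle|\le2b^{-1/2}\mu^{-3/2}|A_j|.$$

This gradient is supported on the columns in $S_j$, and each column belongs to at most $s$ such sets. So $X\mapsto H_0$ has derivative of norm at most $2\sqrt{s/b}\,\mu^{-3/2}$ between Frobenius spaces. Passing to $W$ and to $|\cdot|_\circ$ each costs a factor $\sqrt\kappa$. By Lemma A.1(c),

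$$[H_0-\Theta]_p\le C\kappa\sqrt{s/n}.\tag{B.2}$$

To justify using that lemma, first add $\epsilon I$ inside each inverse in (3.1). The derivative bound still holds, and (B.1) allows $\epsilon\downarrow0$ by dominated convergence.

*One update.* Write $\mathcal T_MA=\Pi(MA)$, so that $\langle A,\mathcal T_MA\rangle=\sum_jA_j^\top MA_j$. Equation (3.3) changes the error $\Delta$ into

$$\mathcal T_{\widehat\Sigma'}^{-1}\mathcal T_\Sigma\Big(\mathcal T_\Sigma^{-1}(\mathcal T_{\widehat\Sigma'}-\mathcal T_{\widehat\Sigma})\Delta-\zeta\Big),\qquad\zeta=\mathcal T_\Sigma^{-1}\Pi(\widehat\Sigma\Theta-I).$$

Let $\mu',\eta'$ refer to $\widehat\Sigma'$. In the norm $|\cdot|_\circ$, the outer operator has norm at most $1/\mu'$, and the inner one has norm at most $\eta+\eta'$.

The noise $\zeta$ is centered. For $|A|_\circ=1$, the gradient of $\langle A,\zeta\rangle_\circ$ with respect to $W$ is

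$$b^{-1}\big(XA\Theta^{1/2}+W\Theta^{1/2}A\Sigma^{1/2}\big),$$

where $b$ is the size of the half batch. The first matrix has Frobenius norm at most $\sqrt{b(1+\eta)}$. For the second, take $\Lambda A=\Theta^{1/2}A\Sigma^{1/2}$. Since $A$ is symmetric and $\Theta\preceq I\preceq\Sigma$, this is a contraction, and (A.3) lets us apply Lemma A.2 with $D'=\kappa s$. Therefore

$$[\zeta]_p\le C\big(\sqrt b+\sqrt{\kappa s\log d}\big)/b\le C\sqrt n/b.$$

*Iteration.* Let $k=\lceil\log_2(2\kappa s)\rceil$. Since $k(s+\log d)\le C\kappa s\log d$, every half batch has size at least a large multiple of $s+\log d$. By (B.1), (3.2) and Lemma A.1(b), the successive errors satisfy

$$[\Delta_t]_p\le\tfrac12[\Delta_{t-1}]_p+C(k-t+1)^2/\sqrt n.$$

Together with (B.2), this gives $[\Delta_k]_p\le C/\sqrt n$.

Finally, take $p=2\log d$ and $\phi=\|\cdot\|_{\rm rel}$. By (A.1) and (A.3), $\|\phi(g)\|_{L^p}\le C\sqrt{\kappa s\log d}$. Markov's inequality proves the last claim. ∎

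### B.2 Selection

**Lemma B.2.** Under Assumptions 4.1 and 4.2 with $n\ge C\kappa s\log d$, Step 1 returns $G$ with probability at least $1-C/d$.

*Proof.* By [22], with probability at least $1-Ce^{-cn}$, every $v$ satisfies $|Xv|/\sqrt n\ge\frac14|\Sigma^{1/2}v|-9\sqrt{\kappa\log d/n}\,\|v\|_1$. For $C_0\ge18$, this implies

$$v^\top\widehat\Sigma v\ge|v|^2/32-\lambda^2\|v\|_1^2/4.\tag{B.3}$$

Fix $j$, write $S=S_j$, and let $\theta^o=(\widehat\Sigma_{SS})^{-1}e_j$, padded with zeros. Regress $X_j$ on its neighbors, with fitted coefficients $\widehat\beta$, residual $z$ and $\widehat\sigma^2=|z|^2/n$. Then $\theta^o=(e_j-\widehat\beta)/\widehat\sigma^2$. The true noise variance is $\sigma^2=1/\Theta_{jj}\ge1$, and the true coefficients are $\beta_i=-\sigma^2\Theta_{ij}$.

With probability at least $1-C/d$, simultaneously for all indices, $\widehat\Sigma_{SS}\succeq I/2$, $|X_i|^2\le2\kappa n$ and $\widehat\sigma^2/\sigma^2\in[1/2,2]$. Given $X_{-j}$, the variables $\widehat\beta_i-\beta_i$ and $X_i^\top z$, for $i\ne j$, are centered Gaussians. When $X_{-j}$ satisfies the preceding bounds, their variances are at most $2\sigma^2/n$ and $2\kappa n\sigma^2$. A union bound and Assumption 4.2 therefore give, with probability at least $1-C/d$ and for all $j$,

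$$\min_{i\in S\setminus\{j\}}|\theta_i^o|\ge64\lambda,\qquad\|(\widehat\Sigma\theta^o)_{S^c}\|_\infty\le\lambda/2,\qquad\|\theta^o\|_1\le2\sqrt s.$$

The sample size condition gives $s\lambda^2\le1/64$, so $\theta^o$ is feasible. Let $\theta$ satisfy (3.5), and put $v=\theta-\theta^o$. The first two bounds imply

$$\langle\nabla\ell(\theta^o),v\rangle+\lambda\|\theta_{-j}\|_1-\lambda\|\theta^o_{-j}\|_1\ge\tfrac\lambda2\|v_{S^c}\|_1.$$

Also, $\|v\|_1^2\le2s|v|^2+2\|v_{S^c}\|_1/\lambda$. Since $h_\lambda'$ is $1/64$-Lipschitz, (B.3) gives

$$\langle\nabla\ell(\theta)-\nabla\ell(\theta^o),v\rangle\ge|v|^2/128-\tfrac\lambda2\|v_{S^c}\|_1.$$

Add these inequalities and use (3.5) with $\theta'=\theta^o$. We obtain $|v|\le\lambda$, so thresholding recovers the neighbors of $j$. ∎

### B.3 Completing the Proof

On the event of Lemma B.2, the output equals that of Steps 2 and 3 run on the fixed graph $G$. It suffices to analyze the latter, and we do so in whitened coordinates.

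By Lemma B.1, the event $\mathcal E_i=\{\|\Psi_i-I\|\le C\delta\}$ has probability at least $1-d^{-2}$. It depends only on fold $i+1$. Condition on that fold, and suppose that $\mathcal E_i$ holds.

By Lemma B.1, (A.2) and Gaussian comparison, the second pilot has $[H-I]\le C\sqrt{\kappa/n}$. Let $k=\lceil\log_2(2\kappa)\rceil$. Each of the $k$ batches has $\delta_b\le C\delta\sqrt k$, which is small by hypothesis. So at step $t$, Lemma A.3 and (3.2) give

$$[H^+-I]\le\tfrac12[H-I]+C(k-t+1)/\sqrt n.$$

After $k$ steps, $[H-I]\le C/\sqrt n$.

Let $H^{(i)}$ be the result of the last step, and let $\xi_i$ be the value of $\xi$ on fold $i$. Applying Lemma A.3 again and removing the conditioning gives

$$\big[(H^{(i)}-I+\xi_i)1_{\mathcal E_i}\big]\le C\delta/\sqrt n.$$

The weighted average of the $\xi_i$ is the value of $\xi$ on the full sample. Let $\mathcal E$ be the intersection of $\mathcal E_1,\mathcal E_2,\mathcal E_3$ and the selection event. Take $Z=-\sqrt2g$, with $g$ from Lemma A.4. The triangle inequality proves (4.2). ∎

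## C PROOF OF THEOREM 4.4

We use coordinates whitened at the true $\Theta$. The auxiliary estimators below depend on this fixed matrix, but they are unbiased throughout the model. By completeness, conditioning any of them on the sufficient statistic gives the same estimator $\widetilde\Theta_n$.

Let $\mathcal R=n\Gamma_n$, and let $\gamma$ be its smallest eigenvalue.

**Lemma C.1.** If $n\ge CD\log^2d$, then $\mathbb E\gamma^{-4}\le2$.

*Proof.* *One block.* Let $b=\lceil300D\rceil$ and $0<t\le3^{-4}$. Fix a subspace $\mathcal U\subset\mathcal V$ of dimension $q\ge1$. Let $\mu_1\ge\dots\ge\mu_q$ be the eigenvalues of the compression of $\Gamma_b$ to $\mathcal U$, and let $k=\lceil3q/4\rceil$. Call the block *successful* if $\|\Gamma_b\|\le t^{-1/2}$ and $\mu_{\lceil k/2\rceil}\ge t$.

Lemma A.2 gives $\mathbb E\sum_i(\mu_i-1)^2\le8Dq/b$. Thus $\mu_k\ge1/2$ with probability at least $1/2$. Let $f$ be the $k$th elementary symmetric function of the $\mu_i$. It is a nonnegative polynomial of degree $2k$ in the block, and $\mathbb Ef\ge2^{-k-1}$.

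If the first success condition holds and the second fails, then

$$f\le2^qt^{k/4}\le(16t^{1/4})^k\,\mathbb Ef.$$

The Carbery–Wright inequality [5] states that $\mathbb P(|f|\le\epsilon\,\mathbb E|f|)\le Ck\epsilon^{1/(2k)}$ for a Gaussian polynomial of degree $2k$. Also, $\mathbb P(\|\Gamma_b\|>t^{-1/2})\le mt^{1/2}$, because $\mathbb E\operatorname{tr}\Gamma_b=m$. So the block fails with probability at most $C_1mt^{1/8}$, for an absolute $C_1\ge1$.

*Combining blocks.* Process independent blocks in turn. Let $\mathcal S$ be the sum of the operators $\Gamma_b$ of the successful blocks so far. After $l$ successes, put $\sigma=t^l$, and let $\mathcal U$ be spanned by the eigenvectors of $\mathcal S$ with eigenvalue below $\sigma^2$. Stop if $\mathcal U=0$.

A further success gives a subspace $\mathcal U_1\subset\mathcal U$ of dimension at least $q/3$, on which the form of the new $\Gamma_b$ is at least $t$. For $A\in\mathcal U^\perp$ and $B\in\mathcal U_1$, put $y^2=\langle A+B,(\mathcal S+\Gamma_b)(A+B)\rangle$. Then

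$$|A|\le y/\sigma,\qquad t^{1/2}|B|\le y+t^{-1/4}|A|.$$

Hence $|A+B|\le3t^{-3/4}y/\sigma\le y/(t\sigma)$. By the Courant–Fischer theorem, the next $\mathcal U$ has dimension at most $2q/3$. The process therefore stops within $K=\lceil3\log(2m)\rceil$ successes, and then $\gamma\ge t^{2K}$.

Use $R=1024K$ blocks, which the sample size permits. For $t\le t_0=(4C_1m)^{-16}$, the probability of at least $R/2$ failures is at most

$$2^R(C_1mt^{1/8})^{R/2}\le t^{32K}.$$

So $\mathbb P(\gamma<u)\le u^{16}$ for $u\le t_0^{2K}$, and thus $\mathbb E\gamma^{-8}\le e^{C\log^2d}$. Lemma A.2 gives $\mathbb P(\gamma<1)\le2me^{-cn/D}$. The Cauchy–Schwarz inequality finishes the proof. ∎

*An unbiased starting point.* Take $n_0=\lceil CD\log^2d\rceil$ observations. Define $H\in\mathcal V$ by the usual integration by parts construction from Malliavin calculus:

$$\langle H,A\rangle=\operatorname{div}_W\big(W\,\mathcal R^{-1}A\big),\qquad A\in\mathcal V.$$

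Each partial derivative of $\mathcal R$ has norm at most $2|W|$, and $\gamma\le|W|^2$. Hence

$$|H|\le3n_0d\,|W|^2\gamma^{-2}.\tag{C.1}$$

The right side is integrable by Lemma C.1. Being homogeneous in $W$, it is then integrable under every centered nondegenerate Gaussian law. For any positive definite $\Theta'\in\mathcal V$, integration by parts gives

$$\mathbb E_{\Theta'}\langle H,A\rangle=\mathbb E_{\Theta'}\langle W\Theta',W\mathcal R^{-1}A\rangle=\langle\Theta',A\rangle.$$

To justify this, replace $\mathcal R$ by $\mathcal R+\epsilon\,\mathrm{Id}$, for which (C.1) still holds, and let $\epsilon\downarrow0$. Thus $H$ is unbiased.

Put $a_n=[\widetilde\Theta_n-I]$. Conditioning $H$ on the sufficient statistic and using Lemma A.1(a), (C.1) and $D\le d$, we obtain $a_{n_0}\le d^C$.

*Contraction.* Apply the scoring step with $\Psi=I$ to $\widetilde\Theta_n$, using $b\ge D\log d$ fresh observations. The result $\widetilde\Theta_n-\Pi(\widehat\Sigma\widetilde\Theta_n-I)$ is unbiased under every $\Theta'$, by independence. Conditioning on the sufficient statistic and applying Lemma A.3 gives

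$$a_{n+b}\le C\delta_ba_n+Cb^{-1/2}.\tag{C.2}$$

Choose $b_0\asymp D\log d$ so that $C\delta_{b_0}\le1/2$. After $O(\log d)$ applications of (C.2), we reach $n_1\le CD\log^2d$ with $a_{n_1}\le Cb_0^{-1/2}$. For $n\ge2n_1$, one more application with $b=n-n_1$ gives $a_n\le C/\sqrt n$.

*Conclusion.* For $n\ge4n_1$, split the sample into two nearly equal halves. Apply the scoring step on each half to the minimum variance unbiased estimator from the other, and take the weighted average $\overline H$. It is unbiased, and Lemma A.3 gives $[\overline H-I+\xi]\le C\delta_n/\sqrt n$, where $\xi$ comes from the full sample. Since $\xi$ is a function of the sufficient statistic, the same bound holds for $\widetilde\Theta_n-I+\xi$. Apply Lemma A.4 and take $Z=-\sqrt2g$. ∎

## D PROOF OF THEOREM 4.5

In whitened coordinates, write $\Theta'=I+h$ and $w=\mathbb E\phi(g)$. The set $\mathcal B_r$ corresponds to the unit ball $K$ of a norm $\nu$ on $\mathcal V$. The normalized entries in the definition of $\mathcal B_r$ are linear functionals of $h$ of norm at most one. So

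$$\nu(h)\le\max\big(r^{-1},r\sqrt{n/\log d}\big)|h|\le2\sqrt n\,|h|.$$

*The prior.* Let $h$ have the law of $g/\sqrt{nr}$ conditioned on $K$. By (A.1), Gaussian tails and $nr^4\ge D\log d$,

$$\mathbb P\big(\nu(g/\sqrt{nr})>1/2\big)\le4d^{2-1/(8r)}\le r^4/2.$$

Thus the prior mass of $K\setminus\frac12K$ is at most $r^4$. By Markov's inequality, with probability at least $1-r^2$ the posterior $\pi$ satisfies $\pi(K\setminus\frac12K)\le r^2$. Fix such data.

*The posterior is nearly Gaussian.* Choose a smooth $f$ on $\mathbb R$ that equals $-\log(1+x)$ on $[-r,r]$ and has $|f''-1|\le Cr$ everywhere. Then $\pi$ is obtained by conditioning on $K$ the probability measure $\widetilde\pi$ on $\mathcal V$ with density proportional to

$$\exp\Big(-\frac n2\big(\operatorname{tr}f(h)+\langle h,\widehat\Sigma\rangle+r|h|^2\big)\Big).$$

On symmetric matrices, the Hessian of $\operatorname{tr}f$ has the divided differences of $f'$ as eigenvalues. So the negative log density of $\sqrt{n/2}\,h$ under $\widetilde\pi$ has Hessian between $(1-Cr)\mathrm{Id}$ and $(1+Cr)\mathrm{Id}$.

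Caffarelli's theorem ([2]; see [7, Theorem 1]) states that the optimal transport map from $e^{-V_1}$ to $e^{-V_2}$ is $\sqrt{u/v}$-Lipschitz if $\nabla^2V_1\preceq u\,\mathrm{Id}$ and $\nabla^2V_2\succeq v\,\mathrm{Id}\succ0$. Apply it in both directions between this law and the standard Gaussian. The two maps are mutually inverse gradients of convex functions, so their derivatives are within $Cr$ of the identity. Hence $\widetilde\pi$ is the law of

$$\sqrt{2/n}\,\big(g+\psi(g)\big),\qquad\psi\text{ being }Cr\text{-Lipschitz}.\tag{D.1}$$

In particular, $\widetilde\pi$ satisfies a Poincaré inequality with constant $C/n$. Applying it to $\min\{1,(2-2\nu)_+\}$ gives

$$\widetilde\pi(\tfrac12K)\,\widetilde\pi(K^c)\le C\,\widetilde\pi(K\setminus\tfrac12K).$$

Ratios of masses inside $K$ agree for $\pi$ and $\widetilde\pi$. Therefore $\widetilde\pi(K^c)\le Cr^2$.

*The posterior risk.* Let $Y(h)=\sqrt{n/2}\,\phi(T-I-h)$. By symmetry and convexity, $\mathbb E\phi(g+A)\ge w$ for every fixed matrix $A$. Combining this with (D.1) and Lemma A.1(c) gives $\mathbb E_{\widetilde\pi}Y\ge(1-Cr)w$. Lemma A.1(a) and the Poincaré inequality give $\operatorname{Var}_{\widetilde\pi}Y\le Cw^2$.

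Let $K'$ be the set of $h\in K$ for which the observed data lie in $\mathcal E_{I+h}$, and put $\tau=\pi(K\setminus K')$. Then $1-\widetilde\pi(K')\le Cr^2+\tau$. By the Cauchy–Schwarz inequality,

$$\int_{K'}Y\,d\pi\ge\int_{K'}Y\,d\widetilde\pi\ge\widetilde\pi(K')\,\mathbb E_{\widetilde\pi}Y-Cw\sqrt{1-\widetilde\pi(K')}\ge(1-Cr-C\sqrt\tau)w.$$

Average over the data, using $\mathbb E\tau\le\alpha$ and $\sqrt2w=\mathbb E\phi(Z)$. The supremum in the theorem is at least this Bayes risk. ∎

## E PROOF OF THEOREM 4.6

Part 1 is contained in Lemma B.1. We prove Part 2.

Let $k$ be the largest even integer at most $\kappa/3$, let $q=\lfloor s/4\rfloor$, and let $d'=kq$. Then $4\le d'\le d$ and $d'\ge c\kappa s$. We work on $d'$ vertices. The remaining vertices are isolated and have fixed precision $1/2$.

Let $Q_0$ be the transition matrix of the lazy random walk on a cubic expander with $k$ vertices. Such graphs exist for all even $k\ge4$, with a spectral gap bounded below by an absolute constant. Set

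$$Q=Q_0\otimes\frac{\mathbf 1\mathbf 1^\top}q,\qquad\Theta_0=\tfrac12\big(I-(1-1/k)Q\big),$$

where $\mathbf 1\in\mathbb R^q$. Let $G$ be the support graph of $Q$. Each row of $Q$ has at most $s$ nonzero entries and squared length at most $1/q$.

Let $u$ be the constant unit vector. We have $Q\succeq0$ and $Qu=u$. The matrix $\Sigma_0=\Theta_0^{-1}$ satisfies $\Sigma_0u=2ku$, and its eigenvalues on $u^\perp$ lie in $[2,C]$.

For $v\perp u$, define

$$A_v=\operatorname{diag}(v)Q+Q\operatorname{diag}(v)\in\mathcal L,\qquad h_v=\Sigma_0^{1/2}A_v\Sigma_0^{1/2}.$$

Then $A_vu=(v+Qv)/\sqrt{d'}$ is orthogonal to $u$, and $|A_v|^2\le4|v|^2/q$. Consequently,

$$|h_vu|^2\ge\frac{4k|v|^2}{d'}=\frac{4|v|^2}q,\qquad|h_v|^2\le2|h_vu|^2+\frac{C|v|^2}q\le C|h_vu|^2.$$

So the matrices $h_v$ form a space of dimension $d'-1$ on which $\|h\|\ge c|h|$.

Let $\rho=\frac14\min(1,\sqrt{d'/n})$. By a volume argument, the Frobenius ball of radius $\rho$ in this space contains $8^{d'-1}$ points at mutual distance at least $\rho/8$. The corresponding matrices $\Theta_0+A_v$ lie between $\frac34\Theta_0$ and $\frac54\Theta_0$. They therefore satisfy Assumption 4.1, and their relative norms are all within a constant factor of the relative norm at $\Theta_0$. In that norm they are $c\rho$-separated.

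The Kullback–Leibler divergence of each $n$-sample law from the law at $\Theta_0$ is at most $n\rho^2\le d'/16$. By Fano's inequality, any rule for identifying the matrix has worst-case error probability at least

$$1-\frac{d'/16+\log2}{(d'-1)\log8}\ge\frac12.$$

Applying this to the rule that selects the matrix nearest to $T$ proves the claim. ∎
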